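# Auto-Calibrated Parallel Compressive Sensing with Additive Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of an image with $n$ significant transform coefficients from $L$ Fourier samples per coil, when the coil sensitivities are unknown elements of a known $k$-dimensional subspace. Ni and Strohmer analyzed a lifted mixed-norm program for this problem with $L$ of order $kn$, up to logarithms. We show that their program fails for almost every $n$-sparse image when $L<kn$, whereas a scheme made of two convex programs recovers the image in the same random model with $L$ of order $k+n$, up to logarithms. If $m\le n$ coefficients carry half of the energy, order $k+n/k+m$ suffices, while no method works with $L<k+(n-1)/k$. The guarantee is stable and robust, improves the earlier error bound by a factor $\sqrt n$ where that bound is informative, and holds for every family of coils that spans the subspace.

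**Keywords:** Self-calibration, Compressive sensing, Semidefinite programming, Random permutations, Parallel MRI.

## 1 Introduction

An array of sensors sees the same object several times, each time through a different and imperfectly known response. In parallel MRI (pMRI) the sensors are receiver coils, and the data are

$$y_i=F_\Omega(s_i\odot x)+\text{noise},\qquad i=1,\dots,C. \tag{1}$$

Here $x\in\mathbb C^N$ is the image, $s_i$ is the unknown sensitivity of coil $i$, and $F_\Omega$ evaluates $L$ Fourier coefficients. The scan time is governed by $L$.

Without further structure, a pointwise factor can be moved freely between $x$ and the $s_i$. Following Ni and Strohmer [1], we assume that $z=\Psi x$ is approximately $n$-sparse and that all $s_i$ lie in the range of a known matrix $B$ with $k$ columns. This leaves about $kC+n$ unknowns. The main theorem of [1] asks for $L\gtrsim kn\log N$ samples in each of $C\gtrsim k\log N$ coils, which is far more data. Our goal is to remove the product $kn$ while keeping the reconstruction convex.

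### 1.1 Notation and outline

For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms, and $\sigma_j$ is the $j$-th largest singular value. Spaces of matrices carry the Frobenius inner product, linear in the second argument. We write $\mathbf 1$ for the all-ones vector, $P^\perp=I-P$ for a projector $P$, and $\mathbb E_pX=(\mathbb E|X|^p)^{1/p}$.

Section 2 reviews earlier work. Section 3 describes the method, Section 4 states the results, and Section 5 proves them.

## 2 Related work

### 2.1 Related work in auto-calibration and compressive sensing

Lifting gives near-optimal guarantees for blind deconvolution with known subspaces [2]. With an unknown support, the guarantees in [1, 3, 4] involve the product $kn$, and Oymak et al. [5] explain why combining norms does not help for many ensembles. Additive bounds are known for Gaussian measurements or dictionaries when a few coefficients dominate [6, 7], and for fully sampled convolutions with inputs in independent random subspaces [8]. These results do not cover the ensemble of [1].

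The closest method is that of Li, Lee and Bresler [9], who linearize a gain calibration problem and treat it as sparse principal component analysis. Their sensing matrix is Gaussian, and their initialization needs a number of sensors quadratic in the sparsity.

Several of our ingredients are borrowed. Eliminating unknown channels by linear equations is classical [10, 11]. The semidefinite program is that of d'Aspremont et al. [12], and its robustness through bounds over the whole feasible set is a theme of [13]. The use of an anchor in a convex program follows [14]. The probabilistic estimates rest on Krahmer, Mendelson and Rauhut [15] and a covering argument from [16]. Our treatment of permutations is in the spirit of Hoeffding [17]; a different decoupling of permutation statistics appears in [18].

### 2.2 Compressive sensing methods in pMRI

For known and suitably incoherent sensitivities, Chun and Adcock [19] show that the samples needed per sensor decrease in proportion to the number of sensors. For unknown sensitivities, methods such as JSENSE [20] and ENLIVE [21] work well in practice. We know of no guarantee for the sparse model (1) that improves on [1].

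### 2.3 Our contributions

Up to coherence factors and logarithms in $L$, the comparison is as follows. Here $\tau$ is the sparsity defect defined in (4), and $\sigma$ is the noise level per coil.

| | Theorem 1 of [1] | This paper |
|---|---|---|
| Samples per coil | $kn$ | $k+n/k+m\lesssim k+n$ |
| Coils | random, $C\gtrsim k\log N$ | any spanning family; $C=k$ allowed |
| Relative error for the coils of [1], $\sigma\lesssim n^{-1/2}$ | $\sqrt n\,(\tau+\sigma)$ | $\tau+\sigma$ |

We also prove that the program of [1] needs $L\ge kn$ and that every method needs $L\ge k+(n-1)/k$. The error in [1] is measured on the lifted matrix. We bound the image error in general, and the lifted error when $B^*\mathbf 1=0$. The Appendix shows that a lifted bound, including the one in [1], cannot hold without some additional hypothesis.

## 3 Problem setup

Let $F_\Omega$ consist of $L$ distinct rows of the $N$-point DFT in any dimension, scaled so that its columns $f_1,\dots,f_N$ are unit vectors. Then $F_\Omega F_\Omega^*=(N/L)I$. Let $B^*B=I_k$ with $k\ge2$. We write (1) as

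$$Y=Y_0+\mathcal N,\qquad Y_0=\sqrt N\,F_\Omega\operatorname{diag}(x)BH,\qquad x=\Psi^*z,\qquad \|\mathcal N\|_F\le\eta, \tag{2}$$

and fix the scale by $\|z\|_2=1$. The factor $\sqrt N$ is not displayed in [1], but it is the normalization that the near-isometry in Lemma 4 there requires. The lifted matrix is $X_0=z\otimes H$. Its mixed norm $\|\cdot\|_{1,2}$ is the sum of the Frobenius norms of its $N$ blocks.

Throughout, $H\in\mathbb C^{k\times C}$ has rank $k$. We set

$$\sigma_H=\sigma_k(H),\qquad \chi=\|H\|/\sigma_H,\qquad \nu=\eta/(\sqrt k\,\sigma_H).$$

Thus $\nu$ is a relative noise level.

### 3.1 Linearization

Subtracting its mean from every vector in $\operatorname{range}(B)$ gives a space $\mathcal V$ of dimension $d\le k$. It contains $\mathcal V_0=\operatorname{range}(B)\cap\mathbf 1^\perp$, whose dimension is $k_0\ge k-1\ge k/2$. Choose $V\in\mathbb C^{N\times d}$ with range $\mathcal V$ and $V^*V=NI$, whose first $k_0$ columns, written $VJ$, span $\mathcal V_0$. If $B^*\mathbf 1=0$, take $V=\sqrt NB$ and $J=I$. The rows $v_t^*$ of $V$ satisfy $\sum_t v_t=0$ and $\sum_tv_tv_t^*=NI$.

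For $w\in\mathbb C^N$ define

$$M(w)=F_\Omega\operatorname{diag}(\Psi^*w)V,\qquad \mathcal Aw=M(w)J/\sqrt{k_0}.$$

Since $VJ=\sqrt NBJ'$ for an isometry $J'$, and $HH^\dagger=I$,

$$U_0:=\mathcal Az=Y_0H^\dagger J'/\sqrt{k_0}. \tag{3}$$

So the columns of $\mathcal Az$ lie in the range of $Y_0$. This gives about $(L-k)k$ homogeneous linear equations for $z$ that do not involve $H$. To use them we need an anchor, that is, a linear functional that acts like $w\mapsto z^*w$ on sparse vectors.

### 3.2 Sparsity of $z$

Let $S$ index the $n$ largest entries of $z$, and put

$$\tau=\|z_{S^c}\|_1/\sqrt n. \tag{4}$$

Let $m\le n$ be such that the $m$ largest entries carry at least half of $\|z\|_2^2$. Since $\|z_{S^c}\|_2^2\le\tau$, the choice $m=n$ is valid whenever $\tau\le1/2$.

Let $\mathcal K$ be the unit ball of the norm $\|w\|_{(n)}=\max(\|w\|_2,\|w\|_1/\sqrt n)$, and let

$$\mathcal D=\{Z\in\mathbb C^{N\times N}: Z\succeq0,\ \operatorname{tr}Z\le1,\ \|Z\|_1\le m\}.$$

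For a linear map $\mathcal G$ from $\mathbb C^N$ to a Hilbert space, define the seminorms

$$\|\mathcal G\|_{\mathcal K}=\sup_{w\in\mathcal K}\|\mathcal Gw\|,\qquad \|\mathcal G\|_{\mathcal D}=\sup_{Z\in\mathcal D}\|\mathcal GZ^{1/2}\|_{HS},$$

where $HS$ denotes the Hilbert–Schmidt norm. Both are at most the operator norm of $\mathcal G$.

### 3.3 Optimization problem

Let $\delta$ be the absolute constant of Lemma 1 below, and let $\ell=\min(n,k+m)$. Set

$$\theta_1=\frac\eta\delta\sqrt{\frac\ell k},\qquad \theta_2=\frac\eta\delta\sqrt{\frac{\min(n,k)}k}.$$

Let $P_i$ project onto the left singular vectors of $Y$ with singular value greater than $\theta_i$. First solve the semidefinite program

$$\hat Z\in\arg\max_{Z\in\mathcal D}\ \operatorname{tr}\big[(P_1\mathcal A)^*(P_1\mathcal A)Z\big]. \tag{5}$$

Let $U\in\mathbb C^{L\times k_0}$ be a leading unit left singular vector of the map $P_1\mathcal A\hat Z^{1/2}$. Then solve

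$$\hat w\in\arg\min_w\ \frac{\|w\|_1}{\sqrt n}+3\|P_2^\perp\mathcal Aw\|_F\quad\text{subject to}\quad\langle U,P_1\mathcal Aw\rangle=1. \tag{6}$$

Return $\hat z=\hat w/\|\hat w\|_2$, or any unit vector if (6) is infeasible. If $B^*\mathbf 1=0$, also return $\hat H=M(\hat z)^+Y$, where $+$ denotes the pseudoinverse after singular values at most $1/4$ are discarded.

## 4 Main result

### 4.1 Assumptions and main theorem

The model of [1] consists of four assumptions, with independent random choices.

- **(A1)** $B$ is obtained from a fixed $B_0$, with $B_0^*B_0=I_k$, by a uniformly random permutation of the rows.
- **(A2)** $\Psi$ is a fixed unitary matrix.
- **(A3)** $\Omega$ is a uniformly random set of $L$ frequencies.
- **(A4)** The columns of $H$ are independent and uniform on the unit sphere of $\mathbb C^k$, or on an orthonormal basis.

We choose $V$ once for $B_0$ and permute its rows along with those of $B_0$. Define

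$$\mu_\Psi=\sqrt N\max_{i,j}|\Psi_{ij}|,\qquad \mu_B=\max\Big(1,\max_t\frac{\|v_t\|_2}{\sqrt k}\Big),\qquad \mu=\mu_B^2\mu_\Psi.$$

If $\mathbf 1$ lies in $\operatorname{range}(B)$, as for polynomial and sinusoidal bases, or is orthogonal to it, then $\mathcal V\subseteq\operatorname{range}(B)$ and so $\mu_B\le\sqrt N\max|B_{ij}|$. Otherwise this holds with an extra factor $2/\sin\vartheta$, where $\vartheta$ is the angle between $\mathbf 1$ and $\operatorname{range}(B)$.

The sampling pattern enters through

$$\kappa=L\,\|F_\Omega\operatorname{diag}(x)\|^2,\qquad \mu_\Omega=\max_{s\ne t}|f_s^*f_t|.$$

For every $\Omega$ we have $\max(1,L\|x\|_\infty^2)\le\kappa\le N\|x\|_\infty^2$.

**Theorem 1.** *For every $\alpha\ge1$ there is a constant $C_\alpha$ with the following property. Fix $\Omega$, and fix $z,m,n$ as in Section 3.2. Assume (A1), (A2) and*

- **(C1)** $L\ge C_\alpha\mu^2\big(\kappa k\log^2N+m\log N+\frac nk\log^4N\big)$;
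- **(C2)** $N\ge C_\alpha\mu^2\big(km\log^2N+n\log^5N\big)$;
- **(C3)** *$m=n$, or $B^*\mathbf 1=0$, or $\mu_\Omega\le1/(C_\alpha\mu_B^2)$.*

*Then with probability at least $1-N^{-\alpha}$, simultaneously for all $H$ of rank $k$, all $\eta\ge0$ and all $\|\mathcal N\|_F\le\eta$,*

$$\min_{|\omega|=1}\|\hat z-\omega z\|_2\le c_1(\tau+\lambda\nu),\qquad \lambda=\begin{cases}1,&\nu\le c_2/\sqrt\ell,\\ \sqrt\ell,&\text{otherwise.}\end{cases} \tag{7}$$

*If $B^*\mathbf 1=0$, then also*

$$\|\hat z\otimes\hat H-X_0\|_F\le c_1\chi\Big(\frac{\|z_{S^c}\otimes H\|_{1,2}}{\sqrt n}+\lambda\eta\Big). \tag{8}$$

*The constants $c_1,c_2>0$ are absolute.*

For random sampling, $\kappa$ and (C3) can be eliminated.

**Corollary 1.** *Assume (A1)–(A3), $\tau\le1/2$, $N\ge C'_\alpha\mu^4n(k\log^2N+\log^5N)$ and*

$$L\ge C'_\alpha\mu^2\Big(k\log^3N+m\log N+\frac nk\log^4N\Big), \tag{9}$$

*where $C'_\alpha$ depends only on $\alpha$ and one may always take $m=n$. Then the conclusions of Theorem 1 hold with probability at least $1-2N^{-\alpha}$.*

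*If moreover (A4) holds, $C\ge C'_\alpha k\log N$ and $\eta=\sqrt C\sigma$, then outside a further event of probability $N^{-\alpha}$ the matrix $H$ has rank $k$, $\chi\le\sqrt3$ and $\nu\le\sqrt2\,\sigma$.*

**Remark.** Sparse images are recovered exactly from noiseless data, up to a scalar, however ill-conditioned $H$ is. For $k=n$, the order of $L$ drops from $n^2$ to $n$. For $k=\sqrt n$ and $m\le\sqrt n$, it drops from $n^{3/2}$ to $\sqrt n$, so each coil takes far fewer samples than the image has coefficients. If $N\|x\|_\infty^2$ is bounded, Theorem 1 with $m=n$ applies to every fixed sampling pattern.

Up to logarithms and coherence factors, the condition on $N$ is implicit in [1], because $L\le N$. We use higher powers of $\log N$ and $\mu_B$ than [1], so the gain in $L$ begins once $k$ and $n$ exceed a polylogarithmic threshold. As in [1], $B$ is random.

### 4.2 A sufficient condition

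The first lemma is deterministic.

**Lemma 1.** *There is an absolute constant $\delta>0$ such that (7) and, if $B^*\mathbf 1=0$, (8) hold under the following conditions.*

- **(S1)** *$\big|\|\mathcal Aw\|_F-\|w\|_2\big|\le\delta$ for all $w\in\mathcal K$.*
- **(S2)** *The $k_0$ singular values of $M(z)J$ and of each $M(e_j)J$ lie in $[1-\delta,1+\delta]$.*
- **(S3)** *There is an orthogonal projector $\Pi$, whose range contains that of $F_\Omega\operatorname{diag}(x)B$, such that $\Pi\mathcal A(I-zz^*)$ has $\mathcal K$- and $\mathcal D$-seminorms at most $\delta$.*

### 4.3 Conditioning of $\mathcal A$

The objective in (5) has degree at least four in the rows of $V$. Condition (S3) avoids this difficulty because it reduces to seminorms of quadratic expressions, which can be decoupled.

From now on $b=\mu_B\sqrt k$, and $p\ge\log N$ is at most a constant multiple of $\alpha\log N$. Constants in $\lesssim$ may depend on $\alpha$. We write $y=\Psi^*w$ and $y'=\Psi^*w'$. Then

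$$M(w')^*M(w)=\sum_t\bar y'_ty_t\,v_tv_t^*+Q(w',w),\qquad Q(w',w)=\sum_{s\ne t}\bar y'_sy_t\,(f_s^*f_t)\,v_sv_t^*. \tag{10}$$

Let $\xi_t$ be independent uniform draws from the list $v_1,\dots,v_N$, and let $\epsilon_t$ be independent random signs. Put $\tilde M(w)=\sum_t\epsilon_ty_tf_t\xi_t^*$. With an independent copy $\tilde M'$, put $\tilde Q(w',w)=\tilde M'(w')^*\tilde M(w)$.

**Lemma 2.** *Let $N$ exceed an absolute constant.*

*(a) Let $\pi$ be a uniform permutation and $i_1,\dots,i_N$ independent uniform indices. For vectors $a_t(u)$ in a seminormed space,*

$$\mathbb E_p\Big\|\sum_t\big(a_t(\pi(t))-\mathbb Ea_t(\pi(t))\big)\Big\|\lesssim\mathbb E_p\Big\|\sum_t\epsilon_ta_t(i_t)\Big\|.$$

*(b) Let $\|\cdot\|_\diamond$ be a seminorm on $\mathbb C^{d\times d}$-valued sesquilinear forms $R$ such that $\|R\|_\diamond\le\sup\|R(w',w)\|_*$, the supremum being over unit vectors. Then $\mathbb E_p\|Q\|_\diamond\lesssim\mathbb E_p\|\tilde Q\|_\diamond+b^2/L$.*

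Call $q\in\mathbb R^N$ a *weight* if $0\le q_t\le\mu_\Psi^2n/N$ and $\sum_tq_t\le1$.

**Lemma 3.** *Let $(g_t)$ and $(g'_t)$ be fixed families of $N$ vectors in a Hilbert space, with Gram matrices of norm at most $\Lambda$. Suppose that $\sum_tq_t\|g_t\|^2$ and $\sum_tq_t\|g'_t\|^2$ are at most $D^2$ for every weight $q$. With independent signs, set*

$$\mathcal Gw=\sum_t\epsilon_ty_tg_t,\qquad\mathcal G'w=\sum_t\epsilon'_ty_tg'_t,\qquad\gamma=\mu_\Psi\sqrt{n\Lambda/N}\,\log^2N.$$

*Then*

$$\mathbb E_p\|\mathcal G\|_{\mathcal K}\lesssim D+\gamma,\qquad \mathbb E_p\sup_{w\in\mathcal K}|\langle\mathcal G'w,\mathcal Gw\rangle|\lesssim\gamma(D+\gamma).$$

*If the space has dimension at most $k^2$, then also $\mathbb E_p\|\mathcal G\|_{\mathcal D}^2\lesssim D^2+p\mu_\Psi^2km\Lambda/N$.*

These two lemmas lead to the following one, which together with Lemma 1 proves Theorem 1.

**Lemma 4.** *Under the hypotheses of Theorem 1, (S1)–(S3) hold with probability at least $1-N^{-\alpha}$.*

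### 4.4 Lower bounds

**Proposition 1.** *Fix any $\Omega,B,\Psi$, any $H$ of rank $k$, and a support $S$ of size $n\ge2$. Let the data be noiseless.*

*(a) If $L<kn$, then for almost every $z\in\mathbb C^S$ the matrix $z\otimes H$ does not minimize $\|X\|_{1,2}$ subject to the lifted linear constraints.*

*(b) If $L<k+(n-1)/k$, then for every nonzero $z\in\mathbb C^S$ there are $z'\in\mathbb C^S$ and $H'$ of rank $k$ that give the same data, with $z'\otimes H'\ne z\otimes H$.*

**Remark.** For bounded coherence, (9) is therefore optimal up to logarithms whenever $m\lesssim k+n/k$. With $C=k$ coils, the total number of samples then has the order $kC+n$ of the number of unknowns.

The term $m\log N$ is used only to bound $\mathcal D$-seminorms. If $\mathcal D$ is replaced by the nonconvex set $\{ww^*:w\in\mathcal K\}$, the two seminorms coincide, and the same proof gives Corollary 1 without that term. So $k+n/k$ is the information-theoretic order in the setting of Corollary 1. We do not know whether an efficient method attains it when $m\gg k+n/k$.

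## 5 Proofs

We use three known estimates in moment form. The first and third follow from the cited tail bounds by integration.

**(T1) Matrix Bernstein [22].** Let $Z_t$ be independent centered matrices with dimensions at most $N^2$ and $\|Z_t\|\le R$. If $\sum\mathbb EZ_tZ_t^*$ and $\sum\mathbb EZ_t^*Z_t$ have norm at most $v$, then $\mathbb E_p\|\sum Z_t\|\lesssim\sqrt{vp}+Rp$. For positive semidefinite instead of centered summands, it follows that $\mathbb E_p\|\sum Z_t\|\lesssim\|\sum\mathbb EZ_t\|+Rp$.

**(T2) Khintchine inequalities [23].** For Hilbert space vectors $g_t$ and scalars $c_{st}$,

$$\mathbb E_p\Big\|\sum_t\epsilon_tg_t\Big\|\lesssim\Big(p\sum_t\|g_t\|^2\Big)^{1/2},\qquad \mathbb E_p\Big|\sum_{s\ne t}\epsilon_s\epsilon_tc_{st}\Big|\lesssim p\Big(\sum_{s\ne t}|c_{st}|^2\Big)^{1/2}.$$

**(T3) Suprema of chaos [15, Theorem 1.4 and (2.1)].** Let $\mathcal S=-\mathcal S$ be a set of complex matrices with Frobenius radius $d_F$ and spectral-norm radius $d_2$. Let $\mathcal I=\int_0^{d_2}\sqrt{\log\operatorname{cov}(u)}\,du$, where $\operatorname{cov}(u)$ is its covering number in the spectral norm. Then

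$$\mathbb E_p\sup_{A\in\mathcal S}\big|\|A\epsilon\|_2^2-\|A\|_F^2\big|\lesssim(\mathcal I+\sqrt p\,d_2)(\mathcal I+d_F)+p\,d_2^2.$$

Since $p\ge\log N$, a maximum over $N^2$ variables costs only a constant factor in $\mathbb E_p$.

### 5.1 Proof of Lemma 1

Constants in $O(\cdot)$ are absolute and independent of $\delta$. Take $c_2=\delta^2$. Until the last step, assume $\tau\le1$ and $\nu\le c_2/\sqrt\ell$. Then $\theta_2\le\theta_1\le\delta\sigma_H$.

*Step 1: the projectors.* By (3) and (S2), $\sigma_{k_0}(Y_0)\ge\sigma_H/2$. Also $\operatorname{rank}Y_0\le k_0+1$. Hence if $j\ne k_0+1$ and $\sigma_j(Y)\le\theta_i$, then $\sigma_j(Y)\le|\sigma_j(Y)-\sigma_j(Y_0)|$. Mirsky's inequality, $\sum_j|\sigma_j(Y)-\sigma_j(Y_0)|^2\le\eta^2$, gives $\|P_i^\perp Y\|_F\le\eta+\theta_i$. By (3),

$$\|P_i^\perp U_0\|_F\le\frac{2\eta+\theta_i}{\sigma_H\sqrt{k_0}}. \tag{11}$$

This is $O(\delta)$ for both $i$, and it is $O(\nu/\delta)$ for $i=2$.

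If $\eta>0$, then $P_i=YG$ for a matrix $G$ with $\|G\|\le1/\theta_i$. Since $\Pi^\perp Y_0=0$, we get $\|P_i\Pi^\perp\|_F\le\eta/\theta_i$. If $\eta=0$, then $P_i\Pi^\perp=0$.

For any matrix $G$, (S2) gives $\max_j\|G\mathcal Ae_j\|_F\le3\|G\|_F/\sqrt k$. Using the $\ell_1$ bounds in $\mathcal K$ and $\mathcal D$, together with (S1), we obtain

$$\|G\mathcal A\|_{\mathcal K}\le3\|G\|_F\sqrt{\min(n,k)/k},\qquad\|G\mathcal A\|_{\mathcal D}\le3\|G\|_F\sqrt{m/k}.$$

Write $U_0z^*$ for the map $w\mapsto(z^*w)U_0$. Since $\Pi U_0=U_0$,

$$\mathcal E_i:=P_i\mathcal A-U_0z^*=P_i\Pi\mathcal A(I-zz^*)+P_i\Pi^\perp\mathcal A-(P_i^\perp U_0)z^*.$$

The preceding bounds, (S3) and the choice of $\theta_i$ yield

$$\|\mathcal E_1\|_{\mathcal D},\ \|\mathcal E_1\|_{\mathcal K},\ \|\mathcal E_2\|_{\mathcal K}=O(\delta). \tag{12}$$

*Step 2: the anchor.* Let $u$ be the normalized restriction of $z$ to its $m$ largest entries. Then $uu^*\in\mathcal D$ and $|z^*u|^2\ge1/2$. By (S2), $\|U_0\|_F=1+O(\delta)$. Optimality in (5) and (12) give $\|P_1\mathcal A\hat Z^{1/2}\|_{HS}\ge0.6$ for small $\delta$.

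By (12), the map $P_1\mathcal A\hat Z^{1/2}$ is within Hilbert–Schmidt distance $O(\delta)$ of $U_0(\hat Z^{1/2}z)^*$, which has rank one. So its top singular value is at least $1/2$, and the component of $U$ orthogonal to $U_0$ is $O(\delta)$. The phase of $U$ affects only the phase of the output, so we may assume $\|U-U_0\|_F=O(\delta)$. Then

$$a(w):=\langle U,P_1\mathcal Aw\rangle=z^*w+O(\delta)\|w\|_{(n)}. \tag{13}$$

*Step 3: the image.* Since $\|z\|_{(n)}\le2$, we have $a(z)=1+O(\delta)$. The vector $z'=z/a(z)$ is feasible in (6). Put $h=\hat w-z'$. Then $a(h)=0$, so $|z^*h|=O(\delta)\|h\|_{(n)}$ by (13). Now (S1) and (12) give

$$\|P_2^\perp\mathcal Ah\|_F\ge\|\mathcal Ah\|_F-\|P_2\mathcal Ah\|_F\ge\|h\|_2-O(\delta)\|h\|_{(n)}. \tag{14}$$

The triangle inequality on $S$ and $S^c$ gives

$$\|z'+h\|_1\ge\|z'\|_1-2\|z'_{S^c}\|_1+\|h\|_1-2\sqrt n\|h\|_2.$$

Comparing the objective values of $\hat w$ and $z'$, we find

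$$\frac{\|h\|_1}{\sqrt n}-2\|h\|_2+3\|P_2^\perp\mathcal Ah\|_F\le\frac{2\|z'_{S^c}\|_1}{\sqrt n}+6\|P_2^\perp\mathcal Az'\|_F.$$

By (14), the left side is at least $\|h\|_{(n)}/2$ for small $\delta$. By (11), the right side is $O(\tau+\nu/\delta)$.

We now fix $\delta$ and absorb it into the constants. If $\tau+\nu$ is below a small absolute constant, normalizing $\hat w$ gives

$$\|\hat z-\omega z\|_{(n)}=O(\tau+\nu)\quad\text{for some }|\omega|=1. \tag{15}$$

*Step 4: the coils.* Suppose that (15) holds and $B^*\mathbf 1=0$. Replacing $(z,H)$ by $(\omega z,\bar\omega H)$, assume $\omega=1$. Write $M=M(z)$ and $\hat M=M(\hat z)$, so that $Y_0=MH$. By (S1) and (15), $\|M-\hat M\|_F=O(\sqrt k(\tau+\nu))$.

The projector $R=I-\hat M^+\hat M$ satisfies

$$\tfrac12\|R\|_F\le\|MR\|_F\le\tfrac14\|R\|_F+\|M-\hat M\|_F.$$

Since $\hat H-H=\hat M^+(M-\hat M)H+\hat M^+\mathcal N-RH$ and $\|\hat M^+\|\le4$,

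$$\|\hat H-H\|_F\le8\|M-\hat M\|_F\|H\|+4\eta=O\big(\chi(\tau\|H\|_F+\eta)\big).$$

Together with (15) and $\nu\|H\|_F\le\chi\eta$, this is (8).

*Step 5: the remaining cases.* In every case not yet covered, $\tau+\lambda\nu$ exceeds a positive absolute constant. Then (7) is trivial. For (8), condition (S2) gives $\|\hat H\|_F\le4\|Y\|_F\le8\|H\|_F+4\eta$, and $\|H\|_F=O(\tau\|H\|_F+\chi\lambda\eta)$. ∎

### 5.2 Proof of Lemma 2

Take a uniformly random map from $\{1,\dots,N\}$ to itself, and choose a uniform representative in each nonempty fiber. Let $r(t)$ be the representative of the fiber containing $t$, with $r$ independent of $\pi$. Given $r$, the map $\pi\circ r$ assigns distinct uniform values to the fibers. Hence $\pi\circ r$ is a uniformly random map, and we may take $i_t=\pi(r(t))$ and $\xi_t=v_{r(t)}$. The law of $r$ is invariant under relabeling, and $r\circ r=r$.

(a) Let $\bar a_t=a_t-\mathbb Ea_t(i_t)$ and $q=\mathbb P(r(t)=t)$. Then $q\ge(1-1/N)^{N-1}\ge1/e$, and

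$$\mathbb E\big[\bar a_t(i_t)\mid\pi\big]=\Big(q-\frac{1-q}{N-1}\Big)\bar a_t(\pi(t)).$$

The coefficient is at least $1/4$. Jensen's inequality and symmetrization prove the claim.

(b) Fix $s\ne t$, and let $u,u'$ denote distinct indices outside $\{s,t\}$. Because $r\circ r=r$, the pair $(r(s),r(t))$ takes only the following values.

| Value | Probability of each such value |
|---|---|
| $(s,t)$ | $p_1\ge(1-1/N)e^{-2}$ |
| $(s,u)$ or $(u,t)$ | $p_2=O(N^{-1})$ |
| $(u,u')$ | $p_3=O(N^{-2})$ |
| $(s,s)$ or $(t,t)$ | $p_4=O(N^{-1})$ |
| $(u,u)$ | $p_5=O(N^{-2})$ |

The first bound comes from the event that $s$ and $t$ are singleton fibers. The next two follow from symmetry, and the last two also use $\mathbb P(r(s)=r(t))=1/N$. From $\sum v_u=0$ and $\sum v_uv_u^*=NI$ we compute

$$\begin{aligned}\mathbb E[\xi_s\xi_t^*\mid\pi]={}&(p_1-2p_2+p_3)v_sv_t^*+p_3v_tv_s^*\\&+(p_4-p_2+2p_3-p_5)(v_sv_s^*+v_tv_t^*)+(p_5-p_3)NI.\end{aligned}$$

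The first coefficient is at least $1/10$, and the others are $O(1/N)$.

Let $K=F_\Omega^*F_\Omega-I$. It has zero diagonal and norm at most $N/L$. For unit vectors $y,y'$,

$$\Big\|\sum_{s,t}\bar y'_sK_{st}y_t\,v_sv_s^*\Big\|_*\le b^2\sum_s|y'_s|\,|(Ky)_s|\le b^2N/L.$$

The same bound holds with $v_tv_t^*$ or $I$ in place of $v_sv_s^*$. It also holds with $v_tv_s^*$, because that sum equals $(V^*\operatorname{diag}(y))K^T(\operatorname{diag}(\bar y')V)$ and the outer factors have Frobenius norm at most $b$.

Let $Q_\xi$ be $Q$ with $\xi_t$ in place of $v_t$. Jensen's inequality now gives $\mathbb E_p\|Q\|_\diamond\lesssim\mathbb E_p\|Q_\xi\|_\diamond+b^2/L$.

The rest is ordinary decoupling. The form $Q_\xi$ is four times the average, over subsets $T$, of its part with $s\in T$ and $t\notin T$. In that part we may replace $\xi_s$ by an independent copy $\xi'_s$. The result is a conditional expectation of the full decoupled sum over all $s,t$, since the vectors are centered. Jensen's inequality and symmetrization in $\xi$ and $\xi'$ give $\mathbb E_p\|Q_\xi\|_\diamond\le16\,\mathbb E_p\|\tilde Q\|_\diamond$. ∎

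### 5.3 Proof of Lemma 3

In the norm $\|\Psi^*w\|_\infty$, the set $\mathcal K$ has radius at most $a=\mu_\Psi\sqrt{n/N}$. It lies in the convex hull of the $4N$ points $\pm\sqrt{2n}\,e_j$ and $\pm i\sqrt{2n}\,e_j$. By Hoeffding's inequality, each of its points is within $u$ of an average of $O((a/u)^2\log N)$ of these points. This argument of Maurey and the volume bound give

$$\log\operatorname{cov}(u)\lesssim\min\big\{(a/u)^2\log^2N,\ N\log(1+2a/u)\big\},\qquad 0<u\le a.$$

Splitting at $u=a/\sqrt N$ shows that the entropy integral is $O(a\log^2N)$.

Let $G,G'$ have columns $g_t,g'_t$. For $\omega\in\{0,\pm1,\pm i\}$, apply (T3) to the matrices

$$[\,G\operatorname{diag}(y),\ \omega G'\operatorname{diag}(y)\,],\qquad w\in\mathcal K.$$

Here $d_F\le\sqrt2D$, $d_2\le a\sqrt{2\Lambda}$ and $\mathcal I\lesssim\gamma$. So the supremum of the deviation of $\|\mathcal Gw+\omega\mathcal G'w\|^2$ from its mean has $\mathbb E_p\lesssim\gamma(D+\gamma)$. Taking $\omega=0$ proves the first claim. Polarization over the other four values, for which the means agree, proves the second.

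For the last claim, let $\Gamma=G^*G$. For $Z\in\mathcal D$,

$$\|\mathcal GZ^{1/2}\|_{HS}^2=\sum_t(\Psi^*Z\Psi)_{tt}\|g_t\|^2+\sum_{i,j}Z_{ji}\sum_{s\ne t}\epsilon_s\epsilon_t\Psi_{is}\Gamma_{st}\bar\Psi_{jt}.$$

The diagonal of $\Psi^*Z\Psi$ is a weight, so the first term is at most $D^2$. The second is at most $m$ times the largest modulus of the $N^2$ inner sums. By (T2), this maximum has $\mathbb E_p\lesssim p\mu_\Psi^2\|\Gamma\|_F/N$. Finally, $\|\Gamma\|_F\le k\Lambda$ because $\operatorname{rank}\Gamma\le k^2$. ∎

### 5.4 Proof of Lemma 4

Put $\beta=1/C_\alpha$ and $\rho=b^2\kappa\mu_\Psi^2/L$. Then $b^2\|x\|_\infty^2\le\rho$, and (C1) gives $\mu_B^2p^2\rho\lesssim\beta$. The remainder $b^2/L$ in Lemma 2 is at most $\rho$. All estimates below also hold with $p$ replaced by a fixed multiple, so we use Hölder's inequality freely.

*Step 1: fixed vectors.* Let $G=\tilde M'(z)$ and $u_t=G^*f_t$. For a fixed unit vector $u$, (T2) gives

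$$\mathbb E_p\|G^*u\|_2\lesssim\sqrt p\,b\,\|\operatorname{diag}(\bar x)F_\Omega^*u\|_2\le\sqrt{p\rho}. \tag{16}$$

Hence $\mathbb E_p\max_t\|u_t\|_2\lesssim\sqrt{p\rho}$. Also $\mathbb E_p\|G\|\lesssim\sqrt p$, by (T1) with $v=\max(1,k\kappa/L)=1$ and $R=\sqrt\rho$.

By (10) and Lemma 2, bounding $M(z)^*M(z)-I$ reduces to bounding

$$\sum_t\epsilon_t|x_t|^2\xi_t\xi_t^*\qquad\text{and}\qquad\sum_t\epsilon_tx_tu_t\xi_t^*.$$

For the first sum, (T1) applies with $v=R=\rho$. For the second, it applies conditionally on $G$ with

$$v=\max\big(\rho\|G\|^2,\ \max_t\|u_t\|_2^2\big),\qquad R=\sqrt\rho\,\max_t\|u_t\|_2.$$

Therefore

$$\mathbb E_p\|M(z)^*M(z)-I\|\lesssim p\sqrt\rho\lesssim\sqrt\beta. \tag{17}$$

The same proof applies to each $e_j$ in place of $z$, since its parameter $\kappa$ is at most $\mu_\Psi^2$.

Ordinary symmetrization and decoupling reduce $G^*G-I$ to the same two sums. This improves the bound on $G$ to $\mathbb E_p\|G\|\lesssim1$.

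*Step 2: a Gram matrix.* The Gram matrix of the matrices $f_t\xi_t^*$ has norm

$$\Lambda_0=\Big\|\sum_tf_tf_t^*\otimes\overline{\xi_t\xi_t^*}\Big\|.$$

The sum has mean $(N/L)I$, and its terms have norm at most $b^2$. By (T1),

$$\mathbb E_p\Lambda_0\lesssim\bar\Lambda:=N/L+pb^2.$$

Conditions (C1) and (C2) imply

$$\mu_\Psi^2\,\frac{n\bar\Lambda}N\log^4N\lesssim\frac{\beta k}{\mu_B^2},\qquad p\mu_\Psi^2\,\frac{km\bar\Lambda}N\lesssim\beta k. \tag{18}$$

Below, Lemma 3 is applied conditionally on its vectors $g_t,g'_t$.

*Step 3: restricted isometry.* Multiply (10), with $w'=w$, by $J^*$ and $J$, and take the trace. By Lemma 2, bounding $\|M(w)J\|_F^2-k_0\|w\|_2^2$ on $\mathcal K$ reduces to bounding

$$\sum_t\epsilon_t|y_t|^2\|J^*\xi_t\|_2^2\qquad\text{and}\qquad\langle\tilde M'(w)J,\tilde M(w)J\rangle.$$

Both processes have the law of $\langle\mathcal G'w,\mathcal Gw\rangle$. For the first, take $g_t=g'_t=\|J^*\xi_t\|_2\,e_t$. For the second, take $g_t=f_t\xi_t^*J$ and $g'_t=f_t\xi_t'^*J$. In both cases $D\le b$ and $\mathbb E_p\Lambda\lesssim\bar\Lambda$. Lemma 3 and (18) give

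$$\mathbb E_p\sup_{w\in\mathcal K}\big|\|\mathcal Aw\|_F^2-\|w\|_2^2\big|\lesssim\sqrt\beta. \tag{19}$$

*Step 4: correlation with the data.* If $B^*\mathbf 1=0$ or $F_\Omega x=0$, let $W=M(z)$. Otherwise let $W=[M(z),\,g]$, where $g=F_\Omega x/\|F_\Omega x\|_2$ is deterministic. Since $\operatorname{range}(B)\subseteq\mathcal V+\mathbb C\mathbf 1$, the range of $W$ contains that of $F_\Omega\operatorname{diag}(x)B$. By (16), (17) and Lemma 2(a),

$$\mathbb E_p\|W^*W-I\|\lesssim\sqrt\beta. \tag{20}$$

Let $E$ be the isometry that selects the first $k_0$ columns of $W$, and define

$$\mathcal Ow=W^*M(w)J-(z^*w)E.$$

By (10) and Lemma 2, the two seminorms of $\mathcal O$ are controlled by those of three maps $\sum_t\epsilon_ty_tg_t$. Each takes values in a space of dimension at most $k^2$.

1. The diagonal part has $g_t=\bar x_t\xi_t\xi_t^*$, so $D^2\le b^2\rho$. For any matrix $A$ we have $\mathbb E|\xi_t^*A\xi_t|^2\le b^2\|A\|_F^2$. Hence (T1) gives $\mathbb E_p\Lambda\lesssim b^2+pb^2\rho\lesssim\bar\Lambda$.

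2. The off-diagonal part has $g_t=G^*f_t\xi_t^*$. Here $\mathbb E_pD^2\lesssim b^2p\rho$ by (16), and $\Lambda\le\|G\|^2\Lambda_0$.

3. The column $g$, if present, contributes $g_t=(g^*f_t)\xi_t^*$, so $\Lambda\le\Lambda_0$. For a weight $q$,
$$\sum_tq_t|g^*f_t|^2\le\big\|\big(\sqrt{q_sq_t}\,f_s^*f_t\big)_{s,t}\big\|\le\min\Big(\frac{\mu_\Psi^2n}L,\ \frac{\mu_\Psi^2n}N+\mu_\Omega\Big).$$
The second bound estimates the off-diagonal part in the Frobenius norm. By (C1)–(C3), $D^2\lesssim\beta k$.

In all three cases $\mathbb E_pD^2\lesssim\beta k$ and $\mathbb E_p\Lambda\lesssim\bar\Lambda$. Lemma 3 and (18) give

$$\mathbb E_p\big(\|\mathcal O\|_{\mathcal K}+\|\mathcal O\|_{\mathcal D}\big)\lesssim\sqrt{\beta k}. \tag{21}$$

*Step 5: conclusion.* Take $p=(\alpha+3)\log N$, and use $\mathbb P(X>e\,\mathbb E_pX)\le e^{-p}$. With probability at least $1-N^{-\alpha}$, the bounds (17), for $z$ and all $e_j$, and (19)–(21) hold for the random variables themselves. For large $C_\alpha$ this gives (S1) and (S2).

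Let $\Pi=W(W^*W)^{-1}W^*$. Since $M(z)J=WE$, we have $\mathcal Oz=(W^*W-I)E$ and

$$\sqrt{k_0}\,\Pi\mathcal A(I-zz^*)=W(W^*W)^{-1}\big(\mathcal O-(\mathcal Oz)z^*\big).$$

On the same event, $\|W(W^*W)^{-1}\|\le2$ and $\|\mathcal Oz\|_F\lesssim\sqrt{\beta k}$. So (S3) holds for large $C_\alpha$. ∎

### 5.5 Proof of Corollary 1

Realize $\Omega$ as the first $L$ values of a uniform permutation, so that Lemma 2(a) applies to sums over $\Omega$. The rows of $\sqrt LF_\Omega\operatorname{diag}(x)$ are unit vectors with second moment matrix $\operatorname{diag}(|x_t|^2)$. Also $\|x\|_\infty\le2\mu_\Psi\sqrt{n/N}$. Hence (T1) gives

$$\mathbb E_p\kappa\lesssim p+\mu_\Psi^2Ln/N.$$

For $s\ne t$, the number $Lf_s^*f_t$ is the sum over $\Omega$ of a nontrivial character. So (T2) gives $\mathbb E_p\mu_\Omega\lesssim\sqrt{p/L}$.

For $C'_\alpha$ large enough, Markov's inequality shows that (C1)–(C3) hold with probability at least $1-N^{-\alpha}$. We then apply Theorem 1 conditionally on $\Omega$.

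Under (A4), (T1) gives $\mathbb E_p\|HH^*-(C/k)I\|\lesssim\sqrt{Cp/k}+p$. This deviation is therefore at most $C/(2k)$ with probability at least $1-N^{-\alpha}$, which proves the last assertion. ∎

### 5.6 Proof of Proposition 1

(a) Let $A_S\in\mathbb C^{L\times kn}$ be the part of the lifted measurement matrix indexed by $S$. Suppose that $z$ has no zero entry on $S$ and that $z\otimes H$ is a minimizer. The optimality condition provides a matrix $G$ with

$$A_S^*G=\operatorname{sgn}(z)\otimes H/\|H\|_F.$$

Since $H$ has rank $k$, the vector $\operatorname{sgn}(z)$ belongs to the subspace

$$\mathcal U=\{u\in\mathbb C^S: u\otimes\mathbb C^k\subseteq\operatorname{range}(A_S^*)\}.$$

But $k\dim\mathcal U\le L<kn$, so $\mathcal U$ is a proper subspace that does not depend on $z$. It meets the torus of phase vectors in a null set.

(b) Let $T(w)=\sqrt NF_\Omega\operatorname{diag}(\Psi^*w)B$. If $T(z)$ has a kernel, add a small nonzero kernel vector to a column of $H$.

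Otherwise $L\ge k$, and the condition $\operatorname{range}T(w)\subseteq\operatorname{range}T(z)$ amounts to $(L-k)k<n-1$ linear equations on $\mathbb C^S$. It has a solution $w$ that is not parallel to $z$, say with $T(w)=T(z)G$. For small $t\ne0$, take $z'=z+tw$ and $H'=(I+tG)^{-1}H$. ∎

## 6 Appendix: the constant component of the coils

Let $\Psi$ be the unitary DFT, and let $B_0$ consist of $k$ of its columns, the first being constant. Both coherences are optimal. A row permutation fixes the constant column, so the first column of $\sqrt NF_\Omega\operatorname{diag}(x)B$ is $F_\Omega x=\sqrt{N/L}\,z_\Omega$.

For $n$-sparse $z$, under (A3), this column vanishes with probability at least $1-nL/N$. The data then do not depend on the first row of $H$. Changing the sign of that row preserves the spherical law in (A4) and changes $X_0$.

Thus, for fixed $k,n$, $L$ of order $\log N$ and $N$ large, no method recovers $X_0$ with high probability. The lifted conclusion of Theorem 1 in [1] therefore needs an additional hypothesis. The image itself is not affected: Corollary 1 applies to these matrices and gives (7).

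## References

1. Y. Ni, T. Strohmer. Auto-calibration and biconvex compressive sensing with applications to parallel MRI. arXiv:2401.10400.
2. A. Ahmed, B. Recht, J. Romberg. Blind deconvolution using convex programming. *IEEE Trans. Inf. Theory* 60 (2014).
3. S. Ling, T. Strohmer. Self-calibration and biconvex compressive sensing. *Inverse Problems* 31 (2015).
4. A. Flinth. Sparse blind deconvolution and demixing through $\ell_{1,2}$-minimization. *Adv. Comput. Math.* 44 (2018).
5. S. Oymak, A. Jalali, M. Fazel, Y. Eldar, B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory* 61 (2015).
6. K. Lee, Y. Wu, Y. Bresler. Near optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. arXiv:1312.0525.
7. K. Lee, Y. Li, M. Junge, Y. Bresler. Blind recovery of sparse signals from subsampled convolution. arXiv:1511.06149.
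8. A. Ahmed, L. Demanet. Leveraging diversity and sparsity in blind deconvolution. arXiv:1610.06098.
9. Y. Li, K. Lee, Y. Bresler. Blind gain and phase calibration via sparse spectral methods. arXiv:1712.00111.
10. E. Moulines, P. Duhamel, J.-F. Cardoso, S. Mayrargue. Subspace methods for the blind identification of multichannel FIR filters. *IEEE Trans. Signal Process.* 43 (1995).
11. S. Ling, T. Strohmer. Self-calibration and bilinear inverse problems via linear least squares. *SIAM J. Imaging Sci.* 11 (2018).
12. A. d'Aspremont, L. El Ghaoui, M. Jordan, G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review* 49 (2007).
13. T. d'Orsi, P. Kothari, G. Novikov, D. Steurer. Sparse PCA: algorithms, adversarial perturbations and certificates. arXiv:2011.06585.
14. S. Bahmani, J. Romberg. Phase retrieval meets statistical learning theory: a flexible convex relaxation. *AISTATS* (2017).
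15. F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.* 67 (2014); arXiv:1207.0235.
16. M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61 (2008).
17. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963).
18. M. Zou, J. Xu, P. Ding, F. Han. Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.
19. I. Y. Chun, B. Adcock. Compressed sensing and parallel acquisition. arXiv:1601.06214.
20. L. Ying, J. Sheng. Joint image reconstruction and sensitivity estimation in SENSE (JSENSE). *Magn. Reson. Med.* 57 (2007).
21. H. C. M. Holme, S. Rosenzweig, F. Ong, R. Wilke, M. Lustig, M. Uecker. ENLIVE: an efficient nonlinear method for calibrationless and robust parallel imaging. *Sci. Rep.* 9 (2019).
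22. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).
23. V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.
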